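# Learning with Differentially Private Errors: Hardness for Polynomial Modulus and Unboundedly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valovich and Aldà proposed to let a single noise term serve both as the error of a Learning with Errors (LWE) sample and as the perturbation required for differential privacy. They justified this for the Skellam distribution, with a variance that grows quadratically in the number of samples. We show that differential privacy is itself a sufficient condition for hardness, whatever the number of samples. For a prime modulus $q>10\sigma$, LWE with any error distribution of width $\sigma$ reduces to LWE with *any* noise that provides $(c/\sigma^2,\delta)$-differential privacy, where $c$ is an absolute constant and $\delta$ is negligible. The reduction keeps the dimension, the modulus, the secret and the number of samples, and for $\delta=0$ it rests on an exact identity of distributions. In particular, LWE in dimension $\kappa$ with discrete Laplace errors of scale $O(\kappa)$ is as hard as worst-case lattice problems with polynomial approximation factors, for every polynomial number of samples. The exponent $2$ is optimal for secret-preserving reductions that compute each output from at most $\kappa/2$ samples. We also cover all unimodal noise with a constant pure privacy parameter and a sufficiently large polynomial sensitivity, as well as differentially private leakage on every error term. As an application, the aggregation protocol of Valovich and Aldà is secure for time series of unbounded length with fixed polynomial parameters.

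## 1 Introduction

Differential privacy [DMNS06] and lattice-based cryptography [Reg09] both protect a linear function by adding noise to it. In the first case the noise limits what one answer reveals about one record. In the second it makes a long sequence of answers look uniform to an efficient observer.

The two uses meet in *Private Stream Aggregation* (PSA), introduced by Shi et al. [SCRCS11]. Here users send encrypted values to an untrusted analyst, who should learn only a noisy sum in each time-step. Valovich and Aldà [VA17] built a PSA scheme in which the errors of the users' LWE samples add up to the privacy noise. Their work raises a general question: *which differentially private noise distributions make LWE hard, and for how many samples?* The second part matters because each time-step uses a new sample. In this work we show that every sufficiently private noise works, for any polynomial number of samples.

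**Related Work.** Regev [Reg09] based LWE with Gaussian errors on worst-case lattice problems, with a polynomial modulus and no a priori bound on the number $\lambda$ of samples. This extends at once to a Gaussian plus independent noise. Other errors are usually treated by noise flooding, lossy codes or the Rényi divergence. Flooding [GKPV10] needs a superpolynomial modulus. Lossiness arguments [DM13, MP13] and divergence arguments [BGMRR16, BLRSSS18] need $\lambda$ to be fixed in advance, and the error grows with it. The result of [VA17] is of this kind. It requires Skellam errors of variance $\lambda^2\kappa\cdot\omega(\log^2\kappa)$, where $\kappa$ is the dimension and $\lambda>3\kappa$.

For the related rounding problem, Newton and Richelson [NR23] proved a barrier against pointwise reductions. Montgomery [Mon18] and Qian [Qia26] removed the bound on $\lambda$ for specially designed multi-dimensional rounding maps. Qian's work is the closest to ours in technique. It applies to a block of samples a random invertible affine map, chosen independently of the errors, and finds the distribution of this map by solving a signed linear system. We use the one-dimensional case of this template. The target in [Qia26] is one high-dimensional distribution constructed for the purpose, whereas our target is an arbitrary private noise. To our knowledge, hardness with a polynomial modulus and unbounded $\lambda$ was not known even for the discrete Laplace distribution, which is the noise of the geometric mechanism [GRS09].

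**Contributions.** First, we prove an exact identity. Let $X$ be an integer error of width $\sigma$, and let $\chi$ be any noise that provides $(c/\sigma^2,0)$-differential privacy. Then there is a random pair $(u,v)$, independent of $X$ and with $1\le u\le 10\sigma$, such that
$$uX+v\ \text{ has exactly the distribution }\chi .$$
So the map $(\mathbf a,b)\mapsto(u\mathbf a,ub+v)$ changes the error distribution of an LWE sample to $\chi$, and no statistical loss accumulates over the samples.

The multiplier is essential. The Fourier transform of a Gaussian is negligible at high frequencies, while that of a discrete Laplace distribution of polynomial scale is nowhere negligible. Adding independent noise can only shrink Fourier coefficients. However, by Dirichlet's approximation theorem, every frequency $\theta$ has a multiple $u\theta$ with $u=O(\sigma)$ that is a low frequency. The dilates $uX$ together therefore retain all frequencies, and can be inverted jointly. The main work is to bound this inverse well enough that differential privacy makes the resulting weights non-negative.

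Second, we determine how far the identity extends. It tolerates a negligible $\delta$ and side information about each error. Hence every sufficiently private mechanism on $\mathbb Z_q$, additive or not, turns inner products into a randomised weak pseudo-random function. For unimodal noise, such as that of the staircase mechanism [GV16], the privacy parameter may be any constant if the sensitivity is a large enough polynomial. In the other direction, the scale $\sigma^2$ is optimal up to a factor $O(\log^{3/2}\sigma)$ for a broad class of reductions. An extension to even moduli would give a subexponential algorithm for LWE.

Third, we prove the PSA scheme of [VA17] secure for any sufficiently private noise, with a modulus and a noise level that do not depend on the length of the time series.

**Other Related Work.** Lou, Bresler and Pananjady [LBP24, LBP25] use signed kernels to convert one location model approximately into another. Their reductions from a Gaussian source need a smooth target density. LWE with noisy *linear* hints on Gaussian errors is studied in [KLSS23, LSW25]. Stevens et al. [SSVRCN22] reuse Gaussian LWE errors as privacy noise. Hints of the form "error plus independent error" appear in the analysis of aggregation protocols in [BGLLMRY23, KP26], and the hybrid argument in Section 5 follows that approach.

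## 2 Preliminaries

**Notation 1.** We write $[n]=\{1,\dots,n\}$. The security parameter is $\kappa$, logarithms are natural, and $\mathrm{SD}$ is the statistical distance. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

**Notation 2.** For real $\theta$, let $\|\theta\|$ be the distance from $\theta$ to $2\pi\mathbb Z$. For $x\in\mathbb Z_q$, let $|x|$ be the least absolute value of a representative. The point mass at $x$ is $\mathbf 1_x$, and $*$ is convolution. If $X\leftarrow\varphi$, then $\varphi_u$ is the distribution of $uX$.

**Notation 3.** $D(\nu)$ is the centred normal distribution of variance $\nu$, rounded to the nearest integer. The discrete Laplace distribution $\mathrm{Geom}(\epsilon)$ has weights proportional to $e^{-\epsilon|x|}$ on $\mathbb Z$, and its *scale* is $1/\epsilon$. The Skellam distribution $\mathrm{Sk}(\mu)$ is that of the difference of two independent Poisson variables with mean $\mu/2$.

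### 2.1 Problem statement

We are given an error distribution $\varphi$ for which LWE is assumed to be hard, and a noise distribution $\chi$ about which we know only a privacy guarantee. We want to deduce that LWE with errors from $\chi$ is hard. The modulus and both distributions are fixed first. The adversary then chooses any polynomial number of samples.

### 2.2 Definitions

**Differential Privacy.** Two random variables $Y,Y'$ are *$(\epsilon,\delta)$-close* if $\Pr[Y\in R]\le e^\epsilon\Pr[Y'\in R]+\delta$ for every set $R$, and the same holds with $Y$ and $Y'$ exchanged. A mechanism preserves $(\epsilon,\delta)$-differential privacy (DP) if its outputs on adjacent databases are $(\epsilon,\delta)$-close. In the computational version (CDP) [MPRV09], sets are replaced by efficient distinguishers and a negligible additive term is allowed.

**Definition 1 (Private noise).** A random variable $E$ on $\mathbb Z$ or $\mathbb Z_q$ is *$(\epsilon,\delta)$-private for sensitivity $S$* if $E$ and $E+y$ are $(\epsilon,\delta)$-close for all integers $|y|\le S$. If $S$ is not mentioned, then $S=1$. A *noise with hint* is a pair $(E,Z)$ on $\mathbb Z_q\times\mathcal Z$, where $\mathcal Z$ is finite. It is *$(\epsilon,\delta)$-private* if $(E,Z)$ and $(E+1,Z)$ are $(\epsilon,\delta)$-close.

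The first condition says exactly that adding $E$ to integer queries of sensitivity $S$ preserves $(\epsilon,\delta)$-DP. It survives reduction modulo $q$. We regard an ordinary noise as a noise with a constant hint.

A non-negative function $f$ on $\mathbb Z$ or $\mathbb Z_q$ is *$\epsilon$-flat* if $f(x\pm1)\le e^\epsilon f(x)$ for all $x$. So a distribution is $(\epsilon,0)$-private if and only if it is $\epsilon$-flat.

**Learning with Errors.**

**Definition 2 (LWE).** Let $\chi$ be a noise with hint. A sample with secret $\mathbf s\in\mathbb Z_q^\kappa$ is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+E,Z)$, where $\mathbf a$ is uniform and independent of $(E,Z)\leftarrow\chi$. In a *null sample* the middle entry is replaced by an independent uniform value. The problem $\mathrm{LWE}(\kappa,\lambda,q,\chi)$ is to find a uniform secret from $\lambda$ independent samples. The problem $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is to distinguish these samples from $\lambda$ null samples.

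**Definition 3 (Width).** A distribution $\varphi$ on $\mathbb Z$ has *width* $\sigma\ge1$ if $\mathbb E[e^{|X|/\sigma}]\le2$ for $X\leftarrow\varphi$.

For example, $D(\tau^2)$ has width $3\tau$ when $\tau\ge1$.

**Definition 4 (Conversion).** We say that $\varphi$ *converts to* $\chi$ with error $\eta$ if there is a random triple $(u,v,z)\in\mathbb Z_q^*\times\mathbb Z_q\times\mathcal Z$, independent of $X\leftarrow\varphi$, such that $(uX+v \bmod q,\,z)$ is within statistical distance $\eta$ of $\chi$.

In all computational statements, $q$, $\sigma$ and $|\mathcal Z|$ are polynomially bounded in $\kappa$. Distributions and mechanisms are then assumed to be *explicit*: after reduction modulo $q$, their tables of probabilities can be computed to $\ell$ bits in time $\mathrm{poly}(\kappa,\ell)$.

## 3 Main Result

**Theorem 1 (Private noise gives hard LWE).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\varphi$ have width $\sigma$, let $\epsilon_0=c/\sigma^2$, and let $q$ have no prime factor $\le10\sigma$. Then $\varphi$ converts to every $(\epsilon_0,\delta)$-private noise $\chi$ modulo $q$, with or without hint, with error $2\delta/\epsilon_0$.*

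*Consequently, for all $\lambda$ and $\ell$, an algorithm for $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ yields one for $\mathrm{DLWE}(\kappa,\lambda,q,\varphi)$. The additional running time is $\lambda\cdot\mathrm{poly}(\kappa,\ell)$, and the advantage decreases by at most $2\lambda(2\delta/\epsilon_0+2^{-\ell})$. The same holds for the search problems.*

The privacy parameter $\epsilon_0$ refers to sensitivity $1$. The geometric mechanism with parameter $\epsilon$ and sensitivity $S$ uses $\mathrm{Geom}(\epsilon/S)$, so it is covered once $S\ge\epsilon\sigma^2/c$. The weights of other mechanisms may jump by the full factor $e^\epsilon$ between neighbouring integers. For these we prove the following.

**Theorem 2 (Constant privacy parameters).** *There is an absolute constant $C$ with the following property. Let $\varphi$ have width $\sigma$ and let $\epsilon>0$. Let $\chi$ be a unimodal distribution on $\mathbb Z$ that is $(\epsilon,0)$-private for an integer sensitivity $S\ge C\sigma^6e^{5\epsilon}$. If $q$ has no prime factor $\le S$, then $\varphi$ converts to $\chi\bmod q$ with error $0$. The reductions of Theorem 1 hold with $\delta=0$.*

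The last statement shows that the exponent in Theorem 1 is the right one. It is a limit on a class of reductions, not an attack on LWE.

**Theorem 3 (Optimality of the exponent).** *There is an absolute constant $C$ such that the following holds for all sufficiently large $\tau$. Let $q\ge\tau^2$ be prime, $\kappa\ge6$, $k\le\kappa/2$ and $\epsilon\ge C(\log\tau)^{3/2}/\tau^2$. Let $\mathcal R$ be any randomised map that receives $k$ samples with a uniform secret $\mathbf s$ and errors from $D(\tau^2)$, and outputs one pair $(\mathbf a',b')$. Then, jointly with $\mathbf s$, the output is at statistical distance at least $\tau^{-4}/20$ from a sample with secret $\mathbf s$ and error $\mathrm{Geom}(\epsilon)$.*

Section 4 proves Theorem 1, and Section 5 applies it to PSA. Theorems 2 and 3 are proved in Appendices B and C.

## 4 From Differential Privacy to LWE

Throughout this section, $X\leftarrow\varphi$ has width $\sigma$, and
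$$U=\lceil9\sigma\rceil\le10\sigma,\qquad \rho=10^{-5}U^{-2},\qquad p_u=u^{-2}+U^{-1}\quad(u\in[U]).$$

### 4.1 Inverting the dilates of an error distribution

For complex $w$ near the real axis, define the $2\pi$-periodic functions
$$\Phi(w)=\mathbb E[e^{iwX}],\qquad P(w)=\frac1{1+4U^2\sin^2(w/2)},\qquad K(w)=P(w)\Phi(w)\Phi(-w).$$
For real $\theta$ we have $0\le K(\theta)=P(\theta)|\Phi(\theta)|^2\le P(\theta)\le1$. We need three elementary estimates, which are proved in Appendix A.

**Lemma 4.** *The functions $\Phi,P,K$ are analytic for $|\operatorname{Im}w|\le1/(10U)$. For real $\theta$ and $|y|\le1/(10U)$,*
$$|P(\theta+iy)|\le2P(\theta),\qquad|\Phi(\theta+iy)-\Phi(\theta)|\le\sigma|y|,$$
$$|K(\theta+iy)-K(\theta)|\le4U|y|\,P(\theta).$$

**Lemma 5.** *If $\|\theta\|\le2\pi/U$, then $K(\theta)\ge1/164$. For every real $\theta$, the number $N(\theta)=\#\{u\in[U]:\|u\theta\|\le2\pi/U\}$ satisfies*
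$$N(\theta)\ge1\qquad\text{and}\qquad\sum_{u\in[U]}P(u\theta)\le5N(\theta).$$

**Lemma 6.** *For every $u\in[U]$,*
$$\int_{1/U\le|\theta|\le\pi}\frac{P(u\theta)}{\theta^2}\,d\theta\lesssim Up_u .$$

The next lemma is the core of the proof. It writes a point mass as a signed mixture of shifts of $\varphi_1,\dots,\varphi_U$.

**Lemma 7 (Inversion formula).** *There are a probability vector $(\beta_u)_{u\in[U]}$ and sequences $W_u:\mathbb Z\to\mathbb R$ such that*
$$\sum_{u\in[U]}\beta_u\,\bigl(\mathbf 1_0+(\mathbf 1_1-\mathbf 1_0)*W_u\bigr)*\varphi_u=\mathbf 1_0\tag{1}$$
*and, for an absolute constant $C_1$ and every $u\in[U]$,*
$$\sum_{k\in\mathbb Z}|W_u(k)|\,e^{\rho|k|/2}\le C_1U^2 .\tag{2}$$

*Proof.* Let $G(w)=\sum_{u\in[U]}p_uK(uw)$, and write $w=\theta+iy$.

*Step 1: $G$ has no zeros for $|y|\le2\rho$.* Since $p_u\ge1/U$, Lemma 5 gives
$$G(\theta)\ge\frac{N(\theta)}{164\,U}\ge\frac1{164\,U}.\tag{3}$$
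For $|y|\le2\rho$ we have $|uy|\le1/(10U)$, so Lemma 4 applies at $uw$. Using $up_u\le2$, Lemma 5 and (3), we get
$$|G(w)-G(\theta)|\le\sum_up_u\cdot4Uu|y|\,P(u\theta)\le80\,U\rho\,N(\theta)\le\tfrac12G(\theta).\tag{4}$$

*Step 2: the identity.* Note that $G(0)=\sum_up_u\in[2,3]$. Put
$$\beta_u=\frac{p_u}{G(0)},\qquad h_u(w)=\frac{G(0)\,P(uw)\,\Phi(-uw)}{G(w)},\qquad g_u(w)=\frac{h_u(w)-1}{e^{iw}-1}.$$
Since $h_u(0)=1$, the function $g_u$ is analytic and $2\pi$-periodic for $|y|<2\rho$. It therefore has an absolutely convergent expansion $g_u(w)=\sum_kW_u(k)e^{ikw}$ in this strip. The coefficients are real because $g_u(-\theta)=\overline{g_u(\theta)}$. By the definition of $G$,
$$\sum_u\beta_u\bigl(1+(e^{i\theta}-1)g_u(\theta)\bigr)\Phi(u\theta)=\sum_u\beta_uh_u(\theta)\Phi(u\theta)=1 .$$
This is the Fourier transform of (1).

*Step 3: bounds on $h_u$.* Let $y=\pm\rho$. We have $\sigma u\rho\le u/U$, so Lemma 4 and (4) give
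$$|h_u(w)|\lesssim\frac{P(u\theta)\,\bigl(|\Phi(u\theta)|+u/U\bigr)}{G(\theta)} .$$
If $|\theta|\le1/U$, then $G(\theta)\ge p_1K(\theta)\ge1/164$, and hence
$$|h_u(w)|\lesssim1 .\tag{5}$$
For arbitrary $\theta$ we use both $K(u\theta)\le G(\theta)/p_u$ and $1/G(\theta)\lesssim U$. This yields
$$|h_u(w)|^2\lesssim P(u\theta)\left(\frac{K(u\theta)}{G(\theta)^2}+\frac{u^2}{U^2G(\theta)^2}\right)\lesssim P(u\theta)\left(\frac U{p_u}+u^2\right)\lesssim P(u\theta)\,\frac U{p_u}.\tag{6}$$
The last step holds because $u^2p_u=1+u^2/U\le2U$.

*Step 4: bounds on $W_u$.* For $|\theta|\le\pi$ and $y=\pm\rho$,
$$|e^{iw}-1|^2=(1-e^{-y})^2+4e^{-y}\sin^2(\theta/2)\gtrsim\rho^2+\theta^2 .$$
By (5), (6) and Lemma 6,
$$\int_{-\pi}^{\pi}|g_u(\theta\pm i\rho)|^2\,d\theta\lesssim\int_{-\pi}^{\pi}\frac{d\theta}{\rho^2+\theta^2}+\frac U{p_u}\int_{1/U\le|\theta|\le\pi}\frac{P(u\theta)}{\theta^2}\,d\theta\lesssim\frac1\rho+U^2\lesssim U^2 .$$
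Parseval's identity on the two lines $y=\pm\rho$ now gives $\sum_k|W_u(k)|^2e^{2\rho|k|}\lesssim U^2$. By the Cauchy–Schwarz inequality,
$$\sum_k|W_u(k)|e^{\rho|k|/2}\le\Bigl(\sum_k|W_u(k)|^2e^{2\rho|k|}\Bigr)^{1/2}\Bigl(\sum_ke^{-\rho|k|}\Bigr)^{1/2}\lesssim U\rho^{-1/2}\lesssim U^2 .\qquad\square$$

### 4.2 From the inversion formula to a reduction

Since $U\le10\sigma$, we can fix an absolute constant $c\in(0,1)$ such that $\epsilon_0=c/\sigma^2$ satisfies
$$\epsilon_0\le\rho/2\qquad\text{and}\qquad(e^{\epsilon_0}-1)\,C_1U^2\le1 .\tag{7}$$
Convolving (1) with a flat function removes all negative signs.

**Lemma 8 (Exact decomposition).** *Let $f$ be a summable $\epsilon_0$-flat function on $\mathbb Z$ or $\mathbb Z_q$. Then $f=\sum_{u\in[U]}\beta_u\,f_u*\varphi_u$, where each $f_u$ is non-negative and has the same total mass as $f$.*

*Proof.* Define
$$f_u(v)=f(v)+\sum_{k\in\mathbb Z}W_u(k)\bigl(f(v-k-1)-f(v-k)\bigr).$$
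The decomposition is (1) convolved with $f$, and the correction term sums to zero over $v$. By flatness,
$$|f(v-k-1)-f(v-k)|\le(e^{\epsilon_0}-1)f(v-k)\le(e^{\epsilon_0}-1)\,e^{\epsilon_0|k|}f(v).$$
With (2) and (7) we obtain $|f_u(v)-f(v)|\le f(v)$. Hence $f_u\ge0$. $\square$

**Lemma 9 (Removing $\delta$).** *Every $(\epsilon,\delta)$-private noise with hint is within statistical distance $2\delta/\epsilon$ of an $(\epsilon,0)$-private one.*

*Proof.* Let $\chi$ be the given distribution and put $r_\pm(x,z)=\max\{0,\chi(x,z)-e^\epsilon\chi(x\pm1,z)\}$. By privacy, $r_+$ and $r_-$ each have total mass at most $\delta$. The function
$$f(x,z)=\sup_{k\in\mathbb Z}e^{-\epsilon|k|}\chi(x+k,z)$$
is $\epsilon$-flat in $x$ and satisfies $f\ge\chi$. For $k\ge1$, telescoping gives
$$e^{-\epsilon k}\chi(x\pm k,z)-\chi(x,z)\le\sum_{j\ge1}e^{-\epsilon j}\,r_\mp(x\pm j,z).$$
So the total mass $m$ of $f$ is at most $1+2\delta/(e^\epsilon-1)\le1+2\delta/\epsilon$. The distribution $f/m$ is $(\epsilon,0)$-private. Since $f/m\ge\chi/m$, its distance from $\chi$ is at most $1-1/m\le2\delta/\epsilon$. $\square$

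**Lemma 10 (Conversion gives a reduction).** *Suppose that $\varphi$ converts to $\chi$ with error $\eta$. Then there is a randomised map, computable in time $\mathrm{poly}(\kappa,\ell)$, with the following two properties, each up to statistical distance $\eta+2^{-\ell}$. For every secret, it sends a sample with error $\varphi$ to a sample with the same secret and noise $\chi$. It sends a null sample to a null sample.*

*Proof.* The distribution of $(uX+v,z)$ depends linearly on the distribution of $(u,v,z)$. Minimising its distance from $\chi$ is therefore a linear program of size $\mathrm{poly}(q,|\mathcal Z|)$ with optimum at most $\eta$. We solve it with the tables given to $\ell+O(\log(q|\mathcal Z|))$ bits, and sample from the solution with the same precision. This gives a conversion with error $\eta+2^{-\ell}$.

On input $(\mathbf a,b)$, draw a fresh triple and output $(u\mathbf a,ub+v,z)$. Since $u$ is a unit, $u\mathbf a$ is uniform and independent of $(X,u,v,z)$. If $b=\langle\mathbf a,\mathbf s\rangle+X$, then
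$$ub+v=\langle u\mathbf a,\mathbf s\rangle+(uX+v).$$
If $(\mathbf a,b)$ is uniform, then $(u\mathbf a,ub+v)$ is uniform and independent of $z$, and $z$ is within distance $\eta+2^{-\ell}$ of the hint. $\square$

*Proof (of Theorem 1).* By Lemma 9, $\chi$ is within distance $2\delta/\epsilon_0$ of a distribution $f$ such that $f(\cdot,z)$ is $\epsilon_0$-flat for every $z$. Apply Lemma 8 to each $f(\cdot,z)$, and choose $(u,v,z)$ with probability $\beta_uf_u(v,z)$. Then $(uX+v,z)$ has distribution $f$. Every $u\in[U]$ is a unit modulo $q$, because $U\le10\sigma$. This proves the first claim. The second follows by applying Lemma 10 to each of the $\lambda$ samples. $\square$

### 4.3 Hardness from worst-case lattice problems

**Theorem 11 (Worst-to-average case [Reg09]).** *Let $q=\mathrm{poly}(\kappa)$ be prime, and let $\alpha\in(0,1)$ satisfy $\alpha q>2\sqrt\kappa$. Suppose that $\mathrm{DLWE}(\kappa,\lambda,q,D((\alpha q)^2/(2\pi)))$ can be solved efficiently with non-negligible advantage for some polynomial $\lambda$. Then an efficient quantum algorithm approximates $\mathrm{GapSVP}$ and $\mathrm{SIVP}$ in dimension $\kappa$ to within $\tilde O(\kappa/\alpha)$ in the worst case.*

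In the three corollaries below and in Section 5, $q>30\sqrt\kappa$ is a polynomially bounded prime and $\epsilon_0=c/(9\kappa)$. We assume there that GapSVP or SIVP is hard to approximate to within $\tilde O(q\sqrt\kappa)$ for quantum algorithms.

**Corollary 1.** *Let $\chi$ be $(\epsilon_0,\delta)$-private with $\delta$ negligible. Then $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is hard for every polynomial $\lambda$. This holds in particular for $\mathrm{Geom}(\epsilon)$ with scale $1/\epsilon\ge9\kappa/c$, and for $\mathrm{Sk}(\mu)$ with $\mu=\kappa^2\cdot\omega(\log\kappa)$.*

*Proof.* Combine Theorem 11 for $\alpha q=\sqrt{2\pi\kappa}$ with Theorem 1 for $\varphi=D(\kappa)$ and $\sigma=3\sqrt\kappa$. The distribution $\mathrm{Geom}(\epsilon)$ is $\epsilon$-flat. By [VA17, Section 5.1], $\mathrm{Sk}(\mu)$ is $(\epsilon,\delta)$-private for sensitivity $S$ whenever
$$\mu\ge2(S/\epsilon)^2(\log(1/\delta)+\epsilon).\tag{8}$$
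For $S=1$, $\epsilon=\Theta(1/\kappa)$ and the stated $\mu$, this allows a negligible $\delta$. $\square$

**Corollary 2 (Private leakage).** *Let $E$ be $(\epsilon_0/2,\delta)$-private with $\delta$ negligible. Let $\mathcal M$ be any mechanism on $\mathbb Z_q$ such that $\mathcal M(x)$ and $\mathcal M(x+1)$ are $(\epsilon_0/2,0)$-close for all $x$. Then DLWE with error $E$ remains hard for every polynomial $\lambda$ if each sample comes with the value $\mathcal M(E)$ for its own error.*

*Proof.* Let $\chi$ be the distribution of $E$ and let $M(z|x)=\Pr[\mathcal M(x)=z]$. Then
$$\chi(x)M(z|x)-e^{\epsilon_0}\chi(x\pm1)M(z|x\pm1)\le\bigl(\chi(x)-e^{\epsilon_0/2}\chi(x\pm1)\bigr)M(z|x).$$
The positive parts on the right sum to at most $\delta$. So $(E,\mathcal M(E))$ is $(\epsilon_0,\delta)$-private. $\square$

The leakage need not be linear, and there is no bound on its total amount.

**Corollary 3 (Private mechanisms give randomised weak PRFs).** *Let $\mathcal M$ be any mechanism on $\mathbb Z_q$ such that $\mathcal M(x)$ and $\mathcal M(x+1)$ are $(\epsilon_0,\delta)$-close for all $x$, with $\delta$ negligible. For a uniform key $\mathbf k\in\mathbb Z_q^{\kappa+1}$ and uniform inputs $\mathbf t_j$, polynomially many pairs $(\mathbf t_j,\mathcal M(\langle\mathbf t_j,\mathbf k\rangle))$ are computationally indistinguishable from pairs $(\mathbf t_j,\mathcal M(y_j))$ with independent uniform $y_j\in\mathbb Z_q$.*

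*Proof.* For uniform $Y$, the pair $(E,Z)=(-Y,\mathcal M(Y))$ is $(\epsilon_0,\delta)$-private. In a sample $(\mathbf a,b,Z)$ with this noise, $\mathbf t=(\mathbf a,b)$ is uniform and $Y=\langle\mathbf t,(\mathbf s,-1)\rangle$. In a null sample, $Z$ is independent of $\mathbf t$. Multiplying all inputs by one uniform invertible matrix makes the key a uniform non-zero vector. The claim follows from Corollary 1. $\square$

**Remark 1 (Even moduli).** Let $q$ be even and $\epsilon\ge1/\mathrm{poly}(\kappa)$. For $E\leftarrow\mathrm{Geom}(\epsilon)$ we have $\mathbb E[(-1)^E]=\tanh^2(\epsilon/2)=:\zeta$. Reducing the samples modulo $2$ thus gives noisy parities of bias $\zeta$. For $ab\ge\kappa$, the algorithm of [BKW03] learns such parities with $\mathrm{poly}(\zeta^{-2^a},2^b)$ time and samples. Taking $a=\lceil\frac12\log_2\kappa\rceil$ and testing the result on fresh samples solves DLWE with discrete Laplace errors in time $2^{O(\kappa/\log\kappa)}$.

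A reduction as in Theorem 1 for even $q$ would therefore solve DLWE with errors $D(\kappa)$ in this time, and no $2^{o(\kappa)}$-time algorithm is known. For prime $q$, in contrast, Theorem 1 with $\delta=0$ transfers even exponential hardness to discrete Laplace errors.

## 5 A PSA Scheme for Time Series of Unbounded Length

We consider the scheme of [VA17] with a general noise $\chi$. User $i\in[n]$ holds a uniform key $\mathbf s_i\in\mathbb Z_q^\kappa$, and the analyst holds $\mathbf s_0=-\sum_i\mathbf s_i$. Each time-step $j$ has a public uniform vector $\mathbf t_j$. To submit $x_{i,j}$, user $i$ sends
$$c_{i,j}=\langle\mathbf t_j,\mathbf s_i\rangle+E_{i,j}+x_{i,j},\qquad E_{i,j}\leftarrow\chi .$$
The analyst computes $\langle\mathbf t_j,\mathbf s_0\rangle+\sum_ic_{i,j}=\sum_i(x_{i,j}+E_{i,j})$ in $\mathbb Z_q$.

**Security of the scheme.** The adversary fixes a non-empty set $H$ of uncompromised users. It receives all $\mathbf t_j$, the key $\mathbf s_0$ and the keys outside $H$. In each time-step it adaptively chooses $(x_{i,j})_{i\in H}$ and obtains the ciphertexts. It thereby learns the sum of the errors in $H$, which is why we need hints.

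**Theorem 12.** *Let $\chi$ be $(\epsilon_0/2,\delta')$-private with $\delta'$ negligible, and let $n=\mathrm{poly}(\kappa)$. For every polynomial number of time-steps, the adversary's view can be efficiently simulated, up to computational indistinguishability, from the noisy sums $y_j=\sum_{i\in H}(x_{i,j}+E_{i,j})$.*

*Proof.* Say $H=[h]$. The adversary's keys determine $\mathbf s_H=\sum_{i\in H}\mathbf s_i$, and given these keys, $\mathbf s_2,\dots,\mathbf s_h$ are independent and uniform. The masks $m_{i,j}=c_{i,j}-x_{i,j}$ satisfy
$$m_{1,j}=\langle\mathbf t_j,\mathbf s_H\rangle+\sum_{i\in H}E_{i,j}-\sum_{i=2}^hm_{i,j}.\tag{9}$$
In hybrid $k\in[h]$, the masks of users $2,\dots,k$ are replaced by independent uniform values, and $m_{1,j}$ is still defined by (9). Hybrid $1$ is the real execution. In hybrid $h$, the ciphertexts of step $j$ are uniform subject to having the sum $\langle\mathbf t_j,\mathbf s_H\rangle+y_j$. A simulator can generate this from $y_j$.

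For independent $E,E'\leftarrow\chi$, consider the noise with hint $(E,E+E')$. Increasing its first entry by $1$ amounts to replacing $(E,E')$ by $(E+1,E'-1)$. Two applications of the privacy of $\chi$ show that this noise is $(\epsilon_0,3\delta')$-private. Hence Corollary 1 applies to it.

Let $(\mathbf t_j,b_j,z_j)$ be a challenge for this noise, and let $k\ge2$. Set $m_{k,j}=b_j$, and use $z_j$ in place of $E_{1,j}+E_{k,j}$ in (9). Sample the adversary's keys and the data of the users in $H\setminus\{1,k\}$ as in hybrid $k$. Samples with secret $\mathbf s_k$ then produce hybrid $k-1$, and null samples produce hybrid $k$. So consecutive hybrids are indistinguishable. $\square$

**Differential privacy of the mechanism.** Let the data $d_{i,j}$ be integers of absolute value at most $m$, and let $|H|\ge\gamma n$. Two time series are adjacent if one entry of one uncompromised user changes by at most $S$. We fix privacy parameters $\epsilon=O(1)$ and $\delta$, and a function $\xi=\omega(\log\kappa)$. Let $\Delta$ be the least positive integer such that
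$$\mu:=2(\Delta S/\epsilon)^2(\log(1/\delta)+\epsilon)\ \ge\ \gamma n\kappa^2\xi .$$
The users submit $x_{i,j}=\Delta d_{i,j}$ with noise $\chi=\mathrm{Sk}(\mu/(\gamma n))$.

By (8), this noise satisfies the hypothesis of Theorem 12. The errors in $H$ add up to a Skellam variable of variance at least $\mu$. By (8) again, now with sensitivity $\Delta S$, the sequence $(y_j)$ preserves $(\epsilon,\delta)$-DP. By Theorem 12 the adversary's whole view preserves $(\epsilon,\delta)$-CDP. As usual, the privacy loss composes if several entries change.

**Accuracy of the mechanism.** The total noise $Y$ has variance at most $\mu/\gamma$. The moment generating function of $\mathrm{Sk}(\nu)$ is $\exp(\nu(\cosh t-1))$. Taking $t=\sqrt{\gamma/\mu}$ gives $\Pr[|Y|>\xi\sqrt{\mu/\gamma}]\le2e^{1-\xi}$. So if $q>2(\Delta nm+\xi\sqrt{\mu/\gamma})$, the analyst recovers the noisy sum over $\mathbb Z$ except with negligible probability. After division by $\Delta$, the noise has variance at most
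$$\frac2\gamma\Bigl(\frac S\epsilon\Bigr)^2\bigl(\log(1/\delta)+\epsilon\bigr).$$
This is the trusted-curator bound (8) up to the factor $1/\gamma$. If $n,m,S,\xi,1/\gamma,1/\epsilon$ and $\log(1/\delta)$ are polynomially bounded, then $q$ can be chosen polynomially bounded. Neither $q$ nor $\chi$ nor the key length depends on the number of time-steps.

## 6 Conclusions

Modulo a prime, a sufficiently strong guarantee of differential privacy already makes a noise distribution a secure LWE error, with no bound on the number of samples. A separate hardness proof for each mechanism is therefore unnecessary. Our results are asymptotic, and we have not optimised the constant $c$.

Two questions remain open. The reduction uses a fresh multiplier for every error term, so it does not apply to Ring-LWE. Also, Theorem 3 leaves room for better parameters through reductions that change the secret or combine many samples.

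## A Proofs of the supporting estimates

*Proof (of Lemma 4).* The function $\Phi$ is analytic for $|\operatorname{Im}w|<1/\sigma$. Since $\sigma|y|\le1$, Jensen's inequality gives
$$|\Phi(\theta+iy)-\Phi(\theta)|\le\mathbb E[e^{|y||X|}]-1\le2^{\sigma|y|}-1\le\sigma|y| .$$
Let $Q(w)=1/P(w)=1+2U^2(1-\cos w)$ and $x=U|y|\le1/10$. We have $2U|\sin\theta|\le4U|\sin(\theta/2)|\le Q(\theta)$. Hence
$$|Q(\theta+iy)-Q(\theta)|\le2U^2(\cosh y-1)+2U^2|\sin\theta||\sinh y|\le2x^2+1.1\,x\,Q(\theta)\le2x\,Q(\theta).$$
So $Q$ has no zero in the strip, and $|P(\theta+iy)-P(\theta)|\le3xP(\theta)$. Finally, $\sigma|y|\le x/9$, so
$$|K(\theta+iy)-K(\theta)|\le\bigl((1+3x)(1+x/9)^2-1\bigr)P(\theta)\le4xP(\theta).\qquad\square$$

*Proof (of Lemma 5).* By Jensen's inequality, $\mathbb E|X|\le\sigma\log2$. If $\|\theta\|\le2\pi/U$, then $|\Phi(\theta)|\ge1-(2\pi\log2)/9\ge1/2$ and $P(\theta)\ge1/(1+4\pi^2)\ge1/41$. This gives the first claim.

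Two of the points $0,\theta,\dots,U\theta$ are within distance $2\pi/U$ on the circle $\mathbb R/2\pi\mathbb Z$, so $N(\theta)\ge1$. An arc of length $2\pi/U$ contains $u\theta$ for at most $N(\theta)+1\le2N(\theta)$ indices $u\in[U]$, as one sees by subtracting the smallest such index from the others. Thus, for each integer $j\ge0$, at most $4N(\theta)$ indices satisfy $2\pi j/U\le\|u\theta\|<2\pi(j+1)/U$. Since $|\sin(t/2)|\ge\|t\|/\pi$, each of them has $P(u\theta)\le1/(1+16j^2)$. The claim follows from $4\sum_{j\ge0}(1+16j^2)^{-1}<5$. $\square$

*Proof (of Lemma 6).* We have $P(t)\lesssim\min\{1,(U\|t\|)^{-2}\}$, so the integral of $P$ over a period is $\lesssim1/U$. The range $1/U\le|\theta|\le\pi/u$ contributes
$$\lesssim(uU)^{-2}\int_{1/U}^\infty\theta^{-4}\,d\theta\lesssim U/u^2 .$$
The rest is covered by the intervals $|\theta-2\pi j/u|\le\pi/u$ with $j\ne0$. On such an interval, $\theta^{-2}\le u^2/j^2$, and the integral of $P(u\theta)$ is $\lesssim1/(uU)$. Together these intervals contribute $\lesssim u/U\le1$. It remains to note that $U/u^2+1=Up_u$. $\square$

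## B Unimodal noise with a constant privacy parameter

We split $\chi$ into a flat part and a small remainder concentrated near its jumps. The remainder is produced point by point, using the event that $X$ takes one particular value. This way of placing mass at a chosen point is also used in [Qia26]. Here the other values of $X$ create a thin background, which we subtract from the flat part.

*Proof (of Theorem 2).* Let $\mathcal C$ be the set of summable functions on $\mathbb Z$ of the form $\sum_{u\in[S]}f_u*\varphi_u$ with all $f_u\ge0$. It is closed under shifts, non-negative multiples, and countable sums of finite total mass. By Lemma 8 it contains every summable $\epsilon_0$-flat function. All $u\in[S]$ are units modulo $q$, so by Lemma 10 it suffices to show that $\chi\in\mathcal C$.

Put $\epsilon_1=\epsilon_0/16$. If $f$ is $\epsilon_1$-flat, then $f-g$ is $\epsilon_0$-flat in each of the following cases:

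- (a) $0\le g\le\epsilon_1f$;
- (b) $g$ is $\epsilon_1$-flat and $g\le f/2$.

Indeed, in both cases $f-g\ge f/2$, and a step from $x$ to $x\pm1$ changes $f-g$ by at most $4\epsilon_1f(x)\le\epsilon_0(f-g)(x)$.

Define
$$L=\Bigl\lfloor\frac S{\sigma(1+\epsilon)}\Bigr\rfloor,\qquad R=\Bigl\lceil\frac{2\epsilon}{\epsilon_1}\Bigr\rceil\lesssim(1+\epsilon)\sigma^2,\qquad\Lambda(x)=\frac1Le^{-|x|/(\sigma L)}.$$
For large $C$ we have $R\le S$ and $\sigma L\ge1/\epsilon_1$. In particular, $\Lambda$ is $\epsilon_1$-flat.

*Step 1: a point mass with a background.* Markov's inequality gives $\Pr[|X|>2\sigma]<1/2$. So some $x_0$ with $|x_0|\le2\sigma$ has $p:=\varphi(x_0)\ge1/(10\sigma)$. For uniform $u\in[L]$, the distribution of $u(X-x_0)$ belongs to $\mathcal C$. It equals $p\mathbf 1_0+g$, where $g(0)=0$ and, for $x\ne0$,
$$g(x)=\frac1L\sum_{u\in[L]}\Pr[X-x_0=x/u]\le\frac1L\Pr\bigl[|X-x_0|\ge|x|/L\bigr]\le2e^2\Lambda(x)\le15\Lambda(x).$$
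By (a), the function $15\Lambda/\epsilon_1-g$ belongs to $\mathcal C$. Adding the two functions and dividing by $p$ gives
$$\mathbf 1_0+B\Lambda\in\mathcal C,\qquad B=\frac{15}{p\,\epsilon_1}\lesssim\sigma^3 .\tag{10}$$

*Step 2: the flat part.* Let $f(x)=\inf_ye^{\epsilon_1|x-y|}\chi(y)$ and $r=\chi-f\ge0$. The function $f$ is $\epsilon_1$-flat. Privacy gives $\chi(y)\ge e^{-\epsilon\lceil|x-y|/S\rceil}\chi(x)$. If $|x-y|\ge R$, then
$$\epsilon\lceil|x-y|/S\rceil\le\epsilon+\epsilon|x-y|/S\le\epsilon_1|x-y| .$$
So these $y$ can be omitted from the infimum, and $f(x)\ge\min_{|y-x|\le R}\chi(y)$. It follows that
$$f(x)\ge e^{-\epsilon}\chi(x)\qquad\text{and}\qquad r(x)\le\sum_{y=x-R}^{x+R-1}|\chi(y+1)-\chi(y)| .\tag{11}$$

*Step 3: the background is small.* The total variation of a non-negative unimodal function on an interval is at most twice its maximum there. With (11) and privacy, this gives for all integers $k\ge0$
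$$\sum_{|y-x|\le(k+1)S}r(y)\le4R\max_{|y-x|\le(k+2)S}\chi(y)\le4R\,e^{(k+2)\epsilon}\chi(x).$$
If $|y-x|\ge kS$, then $\Lambda(x-y)\le e^{-k(1+\epsilon)}/L$. Therefore
$$(r*\Lambda)(x)\le\frac{4R}L\,e^{2\epsilon}\chi(x)\sum_{k\ge0}e^{-k}\le\frac{7R}L\,e^{3\epsilon}f(x).$$
We have $BRe^{3\epsilon}/L\lesssim\sigma^6e^{5\epsilon}/S$. So for large $C$ we get $B\,(r*\Lambda)\le f/2$. Moreover, $r*\Lambda$ is $\epsilon_1$-flat. Now write
$$\chi=r*(\mathbf 1_0+B\Lambda)+\bigl(f-B\,(r*\Lambda)\bigr).$$
The first term belongs to $\mathcal C$ by (10), and the second by (b). $\square$

**Remark 2.** For constant $\epsilon$, a conversion needs some assumption on the shape of $\chi$. Let $q$ be prime and $X\leftarrow D(\tau^2)$, where $C'\log q\le\tau\le q$ for a large constant $C'$. Every value of $X\bmod q$ has probability $O(1/\tau)$. By Hoeffding's inequality and a union bound, some $F:\mathbb Z_q\to\{\pm1\}$ satisfies $|\mathbb E\,F(uX+v)|\le0.1$ for all $u\ne0$ and all $v$. Averaging over $v$ shows that the mean of $F$ is at most $0.1$ in absolute value. The distribution $\chi$ proportional to $2+F$ is $(\log3,0)$-private for every sensitivity, but $\mathbb E_\chi F>0.4$. So every conversion to $\chi$ has error at least $0.15$.

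## C Optimality of the exponent

The first step below, that the reduction has to act affinely, is in the spirit of [NR23].

*Proof (of Theorem 3).* Let $\eta$ be the distance in question, and let $\chi=\mathrm{Geom}(\epsilon)\bmod q$.

*Step 1: the reduction yields a conversion.* Write the input as $(\mathbf A,\mathbf b)$ with $\mathbf b=\mathbf A\mathbf s+\mathbf X$. The output error $E'=b'-\langle\mathbf a',\mathbf s\rangle$ is within distance $\eta$ of $\chi$. Except with probability $q^{k-\kappa}+q^{-\kappa}+\eta$, the matrix $\mathbf A$ has rank $k$ and $\mathbf a'\ne\mathbf 0$. Condition on such values of $\mathbf A$, $\mathbf b$ and the coins of $\mathcal R$. Then $\mathbf X$ still has distribution $D(\tau^2)^k$, and given $\mathbf X$, the secret is a uniform solution of $\mathbf A\mathbf s=\mathbf b-\mathbf X$.

If $\mathbf a'$ is outside the row space of $\mathbf A$, then $E'$ is uniform. Otherwise $\mathbf a'=\mathbf A^{\mathsf T}\mathbf u$ with $\mathbf u\ne\mathbf 0$, and $E'=\langle\mathbf u,\mathbf X\rangle+b'-\langle\mathbf u,\mathbf b\rangle$. In both cases $E'$ is distributed as $uX+v$, with $u\ne0$ and $v$ independent of $X\leftarrow D(\tau^2)$. Hence $D(\tau^2)$ converts to $\chi$ with error
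$$\eta'=2\eta+2q^{-3}\le2\eta+2\tau^{-6}.$$
Let $(u,v)$ be the random pair of this conversion.

*Step 2: large multipliers must occur.* Let $\theta_0=4\sqrt{\log\tau}/\tau$ and $L=\lfloor\pi/(2\theta_0)\rfloor$. Choose a multiple $\theta$ of $2\pi/q$ in $[\theta_0,2\theta_0]$. By Poisson summation,
$$|\mathbb E\,e^{itX}|\le\sum_{j\in\mathbb Z}e^{-\tau^2(t+2\pi j)^2/2}\le3e^{-\tau^2\|t\|^2/2}.$$
For $1\le|u|\le L$ we have $\|u\theta\|\ge\theta_0$, so this is at most $3\tau^{-8}$ at $t=u\theta$. On the other hand, every Fourier coefficient of $\chi$ is at least $\tanh^2(\epsilon/2)\ge\tau^{-4}$. Comparing the coefficients at $\theta$ gives
$$\Pr[|u|>L]\ge\tau^{-4}-3\tau^{-8}-2\eta' .\tag{12}$$

*Step 3: large multipliers create tails.* Let $R=L\lfloor\tau\rfloor=\Theta(\tau^2/\sqrt{\log\tau})$ and $I=\{x\in\mathbb Z_q:|x|<R/2\}$. For large $\tau$ we have $R\le q/4$.

Fix $u,v$ with $|u|>L$, and let $j$ be the least positive integer with $j|u|\ge R$. Then $j\le\tau$ and $R\le j|u|\le q/2$. So $uX+v$ and $u(X+j)+v$ cannot both lie in $I$. Since $\mathrm{SD}(X,X+j)\le j/(\tau\sqrt{2\pi})\le0.4$, it follows that $\Pr[uX+v\notin I]\ge0.3$.

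For large $C$, the mass of $\chi$ outside $I$ is at most $2e^{-\epsilon R/2}\le2\tau^{-8}$. Therefore
$$0.3\,\Pr[|u|>L]\le2\tau^{-8}+\eta' .$$
Together with (12), this gives $\eta'\ge\tau^{-4}/6$ for large $\tau$, and hence $\eta\ge\tau^{-4}/20$. $\square$
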